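# Near-Minimax Regret for Rebounding Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

People tire of items that they consume often and regain interest after a pause. The rebounding bandits of Leqi, Kılınç-Karzan, Lipton and Montgomery describe this effect with one stochastic linear system per arm. For $K$ arms and horizon $T$, those authors prove a $w$-step lookahead regret of $O(\sqrt K\,T^{2/3}\log T)$ when $w\le T^{2/3}$. We obtain $K+O(\sqrt T\log^2T)$ for every $w\le T$, together with a lower bound of $\Omega(K+\sqrt T)$. Up to logarithms, the number of arms therefore enters only additively. We then compete with the optimal *state-dependent* policy, which knows the dynamics and reacts to each observed reward. Against it we obtain regret $O(\sqrt{KT}\log^{3/2}T)$ and show that $\Omega(\sqrt{KT})$ is unavoidable for every $w\ge2$. Both upper bounds come from Shortlist-Estimate-Plan (SEP), an optimistic algorithm that learns from irregularly spaced pulls.

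## 1 Introduction

A recommender system changes the preferences that it tries to serve. A song played several times in an afternoon loses its appeal, and may have regained it a week later. The system has to learn how quickly these changes occur while it is causing them.

Leqi et al. [1] formalized this problem as *rebounding bandits*. Their Explore-Estimate-Plan (EEP) algorithm pulls each arm at regular intervals, fits the dynamics once, and then plans with the fitted model. Their main guarantee [1, Theorem 4] is a $w$-step lookahead regret of $O(\sqrt K\,T^{2/3}\log T)$, for $w\le T^{2/3}$ and sufficiently large $T$. They ask for a lower bound and for algorithms that continue to learn after exploration ends.

The competitor in that theorem is *time-dependent*: it fixes its next $w$ actions in advance. Recent work on a more general model reaches the rate $\sqrt T$ against such a competitor when $w=T$, multiplied by a polynomial in the action dimension [3]. This leaves two questions. How does the cost of learning grow with the size of the catalogue? And can a learner match a competitor that notices when a user is unusually receptive to an item, and responds?

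We answer both up to logarithmic factors. Our contributions are: (i) a proof that time-dependent planning needs only the $O(\log T)$ arms with the largest base rewards (§4.2); (ii) confidence sets for the dynamics that remain valid under adaptive, irregular pulls (§6.2); (iii) regret $K+O(\sqrt T\log^2T)$ against time-dependent competitors and $O(\sqrt{KT}\log^{3/2}T)$ against state-dependent ones, for all $w$ (§6.3); and (iv) lower bounds showing that both rates are nearly optimal (§7). The appendices contain the proofs.

## 2 Related Work

The model and the time-dependent benchmark are those of [1]. Lookahead regret originates in recovering bandits [4], where an arm's mean reward depends on the time since its last pull. For a related model, [5] study policies that cycle through the best few arms, an idea akin to our shortlist.

Choi et al. [2] consider latent linear dynamics with bilinear rewards and obtain regret $\tilde O(T^{2/3})$ against the best action sequence. They identify feedback policies as an open direction. The closest result to ours is by Hwang et al. [3], who improve this bound to $\tilde O(p^2\sqrt T)$ for actions in $\mathbb R^p$. Apart from base rewards and the delayed onset of noise, rebounding bandits fit their model with $p=K$. Optimistic planning over blocks appears there and in bandits with finite memory [6, 7]. We use that idea, as well as their blockwise comparison of noise-free and realized rewards. Liu and Jia [8] give matching bounds for linear bandits with a known, deterministic, finite memory map.

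For finite-state restless arms, Ortner et al. [9] obtain regret $\tilde O(\sqrt T)$ against the best policy. From them come the representation of an arm by its last observation and its age, and the pooling of large ages. We also use self-normalized concentration and determinant doubling [10], the control of model error through Lipschitz value functions [11], and the averaging argument for lower bounds [12].

**Key Differences.** In view of [3], we do not claim the exponent $1/2$ against a fixed action sequence as new. For time-dependent competitors, the new points are the removal of every power of $K$ from the $\sqrt T$ term, the coverage of all windows, and the lower bound. For state-dependent competitors, [1, Appendix C] bounds the loss by $O(T^2/\sqrt n)$ given $n$ prior samples per arm, which is not sublinear when $n\le T$. We know of no earlier sublinear regret bound against this benchmark in rebounding bandits.

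## 3 Rebounding Bandits Problem Setup

There are $K\ge2$ arms and $T\ge K$ rounds. In round $t$ the learner pulls $\pi_t\in[K]$, and we write $u_{k,t}=\mathbf 1\{\pi_t=k\}$. The satiation $s_{k,t}$ of arm $k$ is zero up to and including its first pull. Afterwards,

$$s_{k,t}=\gamma_k(s_{k,t-1}+u_{k,t-1})+z_{k,t-1},$$

where the $z_{k,t}$ are independent $\mathcal N(0,\sigma_z^2)$ variables. The *satiation influence* is $y_{k,t}=\lambda_ks_{k,t}$. The learner observes only the reward $\mu_t=b_{\pi_t}-y_{\pi_t,t}$. As in [1], the first pull of arm $k$ therefore reveals its base reward $b_k$. All parameters, including $\sigma_z$, are unknown.

**Assumption 1.** Let $\sigma_k=\lambda_k\sigma_z$. For a known $\rho\in[1/2,1)$ and all $k$, we have $b_k\in[0,1]$ and
$$\theta_k:=(\gamma_k,\lambda_k,\sigma_k)\in\Theta:=[0,\rho]\times[0,1]^2.$$

The unit bounds only fix the origin and scale of the rewards. No parameter has to be bounded away from zero.

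For an action sequence $a$, the noise-free influence and reward are

$$\bar y_{k,t}(a)=\lambda_k\sum_{i<t:\,a_i=k}\gamma_k^{t-i},\qquad \bar\mu_t(a)=b_{a_t}-\bar y_{a_t,t}(a).$$

We write $\bar y^{\vartheta}_{k,t}$ for the same expression with $\vartheta\in\Theta$ in place of $\theta_k$. The noise component is $\xi_{k,t}=y_{k,t}-\bar y_{k,t}(\pi)$.

**Additional Notation.** Set
$$H=\frac1{1-\rho},\qquad \ell=\log(2HT),\qquad L=\lceil3H\ell\rceil.$$
Then $0\le\bar y_{k,t}\le H-1$ and $\rho^L\le e^{-3\ell}$. The symbol $\lesssim$ hides absolute constants only, and $G$ denotes a standard normal variable.

## 4 Planning with Known Dynamics

Let $S$ be an interval of rounds. Define $\mathrm{Opt}(S\mid a)$ as the maximum of $\sum_{t\in S}\bar\mu_t(a')$ over sequences $a'$ that agree with $a$ before $S$. Define $\mathrm{Opt}_{\mathcal A}(S\mid a)$ likewise, with the actions in $S$ restricted to $\mathcal A\subseteq[K]$.

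### 4.1 Cutting the Horizon

The first lemma restates the argument behind [1, Theorem 2].

**Lemma 1.** If an interval $I$ is cut into consecutive intervals $S_1,\dots,S_p$, then for every $a$,
$$\mathrm{Opt}(I\mid a)\le\sum_{q=1}^p\mathrm{Opt}(S_q\mid a)+(p-1)H^2.$$

### 4.2 How Many Arms Matter?

A noise-free reward never exceeds the base reward, and it nearly attains the base reward after $L$ rounds of rest. Most arms can thus be discarded without learning their dynamics.

**Lemma 2 (Shortlist).** Let $\mathcal A$ consist of $\min\{K,2L\}$ arms with the largest base rewards. For all $S$ and $a$,
$$\mathrm{Opt}(S\mid a)\le\mathrm{Opt}_{\mathcal A}(S\mid a)+|S|/T.$$

## 5 Learning with Unknown Dynamics: Preliminaries

### 5.1 State Representation

We use the state $X_t=(x_{k,t},n_{k,t})_{k\in[K]}$ of [1]. Here $x_{k,t}$ is the last observed influence of arm $k$, and the *age* $n_{k,t}$ is the number of rounds since that observation. Both are zero for an arm that has never been pulled. Let $\Psi(X,k,y)$ be the state that follows $X$ when arm $k$ is pulled and shows influence $y$.

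For $\vartheta=(\gamma,\lambda,\sigma)$ and $n\ge1$, put

$$f_\vartheta(x,n)=\gamma^n(x+\lambda),\qquad v_\vartheta(n)=\sigma\sqrt{\frac{1-\gamma^{2n}}{1-\gamma^2}}\le\sqrt H .$$

Both are defined to be zero for $n=0$. Let $\mathcal F_t$ be the history that includes $\pi_t$ but not $\mu_t$. The noise that has entered an arm since its last pull has not affected any observation. Hence, given $\mathcal F_t$,

$$y_{k,t}\ \text{ is distributed as }\ f_{\theta_k}(x_{k,t},n_{k,t})+v_{\theta_k}(n_{k,t})\,G. \tag{1}$$

For a model $\boldsymbol\vartheta\in\Theta^K$, the optimal $j$-round value is given by $V_0^{\boldsymbol\vartheta}=0$ and

$$V_j^{\boldsymbol\vartheta}(X)=\max_k\mathbb E\big[b_k-Y_k+V^{\boldsymbol\vartheta}_{j-1}(\Psi(X,k,Y_k))\big],\qquad Y_k=f_{\vartheta_k}(x_k,n_k)+v_{\vartheta_k}(n_k)G. \tag{2}$$

We omit the superscript for the true model. Let $\nu(X)$ count the arms of age zero.

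**Lemma 3.**

(a) For all $\boldsymbol\vartheta,j,X,k$, the map $y\mapsto-y+V_j^{\boldsymbol\vartheta}(\Psi(X,k,y))$ is $H$-Lipschitz.

(b) Cut a fixed interval $I$ into $p\ge2$ intervals $S_q$ that start at $\tau_1<\dots<\tau_p$. Under any policy that pulls every arm before $\tau_2$,
$$\mathbb EV_{|I|}(X_{\tau_1})\le\sum_{q=1}^p\mathbb EV_{|S_q|}(X_{\tau_q})+12H^{5/2}(p-1)+2H^{3/2}\,\mathbb E\nu(X_{\tau_1}).$$

Although the state has $K$ continuous coordinates, the cost per cut does not depend on $K$.

### 5.2 Evaluation Criteria: $w$-step Lookahead Regret

Divide $[T]$ into consecutive *windows* $I$ of length $w$, the last possibly shorter. The regret against time-dependent competitors is

$$\mathrm{Reg}^w(T)=\mathbb E\sum_I\Big[\mathrm{Opt}(I\mid\pi)-\sum_{t\in I}\bar\mu_t(\pi)\Big]. \tag{3}$$

Leqi et al. define this criterion by resetting the state to its noise-free value at each window. They reduce it to (3) when proving their theorem [1, Appendix E.1].

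An adaptive learner's actions can be correlated with the noise. We therefore also consider $\mathrm{Reg}^w_{\rm real}(T)$, which is (3) with $\bar\mu_t(\pi)$ replaced by the received reward $\mu_t$.

Finally, the regret against state-dependent competitors is

$$\mathrm{Reg}^w_{\rm state}(T)=\mathbb E\sum_I\Big[V_{|I|}(X_{\min I})-\sum_{t\in I}\mu_t\Big].$$

For $w=T$, this is the gap to the best of all policies that know the parameters.

## 6 Shortlist-Estimate-Plan

SEP has a *time mode* and a *state mode*, one for each class of competitors.

### 6.1 The Initial Phase: One Pull per Arm

SEP pulls arm $k$ in round $k$, for $k\le K$. It then keeps a set $\mathcal A$ of $m$ arms with the largest base rewards. In time mode $m=\min\{K,2L\}$, and in state mode $m=K$.

The remaining rounds are divided into *batches* of length $h=\lceil\sqrt{T/m}/\ell\rceil$, the last possibly shorter. Their number $J$ satisfies

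$$J\le T/h+1\le2\ell\sqrt{mT}. \tag{4}$$

A *segment* is a nonempty intersection of a window with a batch or with the initial phase.

### 6.2 Estimating the Satiation Dynamics

Irregular pulls do not follow a single time-invariant regression, which is the obstacle noted in [1]. By (1), pulls of the same arm at the same age do.

For a round $s>K$, let $(x_s,n_s)$ be the state of the pulled arm and $y_s$ its observed influence. Put
$$\phi_s=(x_s,1)^\top,\qquad e_s(\vartheta)=y_s-f_\vartheta(x_s,n_s).$$
Assign round $s$ to the *cell* $(\pi_s,\min\{n_s,L\})$. For a cell whose past rounds form the set $\mathcal D$, let $N=|\mathcal D|$ and $M=I_2+\sum_{s\in\mathcal D}\phi_s\phi_s^\top$.

Set $\beta=5\sqrt{H\ell}$ and $\kappa=\mathbb E|G|=\sqrt{2/\pi}$. At the start of each batch, let $\mathcal C_k$ be the set of $\vartheta\in\Theta$ that satisfy, in every cell of arm $k$,

$$\Big\|\sum_{s\in\mathcal D}\phi_se_s(\vartheta)\Big\|_{M^{-1}}\le\beta,\qquad \Big|\sum_{s\in\mathcal D}\big(|e_s(\vartheta)|-\kappa v_\vartheta(n_s)\big)\Big|\le\beta\sqrt{N+1}. \tag{5}$$

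If no $\vartheta$ qualifies, take $\mathcal C_k=\Theta$. The second test learns the noise level, which affects the value of a state-dependent policy.

The error that the batch's confidence sets allow is

$$W(k,x,n)=\max_{\vartheta\in\mathcal C_k}\big\{|f_\vartheta(x,n)-f_{\theta_k}(x,n)|+|v_\vartheta(n)-v_{\theta_k}(n)|\big\}.$$

Write $W_t=W(\pi_t,x_t,n_t)$, using the batch that contains $t$.

**Proposition 1.** Consider any rule for choosing arms from $\mathcal A$ after the initial phase. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le(2HT)^{-2}$ on which $\theta_k\in\mathcal C_k$ for all arms and batches. Moreover,
$$\mathbb E\sum_{t>K}W_t\lesssim H^2\ell^{3/2}\sqrt{mT}.$$

### 6.3 Planning and Regret Bounds

Define the optimistic noise-free reward
$$U_t(a)=\max_{\vartheta\in\mathcal C_{a_t}}\big\{b_{a_t}-\bar y^\vartheta_{a_t,t}(a)\big\}.$$

> **Algorithm 1: $w$-lookahead Shortlist-Estimate-Plan**
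>
> 1. Pull each arm once and form $\mathcal A$.
> 2. At the start of each batch, compute the sets $\mathcal C_k$ from (5).
> 3. For each segment $S$ of the batch, in order:
>    - *Time mode.* Play the continuation $a\in\mathcal A^S$ of the past actions that maximizes $\sum_{t\in S}U_t(a)$.
>    - *State mode.* Choose $\tilde{\boldsymbol\vartheta}\in\prod_k\mathcal C_k$ to maximize $V_{|S|}^{\tilde{\boldsymbol\vartheta}}(X_{\min S})$. Follow that model's optimal $|S|$-round policy.

The maxima over parameters are of continuous functions on compact sets. Ties are broken by a fixed measurable rule.

**Theorem 1.** There is an absolute constant $C$ such that, under Assumption 1 and for every $1\le w\le T$, SEP in time mode satisfies

$$\max\{\mathrm{Reg}^w(T),\mathrm{Reg}^w_{\rm real}(T)\}\le K+CH^3\ell^{3/2}\sqrt{T\min\{K,H\ell\}}.$$

For fixed $\rho$, this is $K+O(\sqrt T\log^2T)$, uniformly in $K$ and $w$.

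**Theorem 2.** Under Assumption 1 and for every $1\le w\le T$, SEP in state mode satisfies

$$\mathrm{Reg}^w_{\rm state}(T)\lesssim H^3\ell^{3/2}\sqrt{KT}.$$

**Remark 1 (unknown bounds).** The theorem in [1] concerns a fixed instance and sufficiently large $T$. In that regime SEP needs no prior bounds either. Take $H=\log\log T$ and rescale rewards by $\mu\mapsto(\mu+H)/(2H)$. Every fixed instance eventually satisfies Assumption 1, and the regret bounds grow by a power of $\log\log T$.

**Remark 2 (computation).** Ignoring pulls at lag $L$ or more changes $U_t$ by at most $1/T$, and adds at most $2$ to the bound in Theorem 1. Time mode can then be run by dynamic programming with $O(Tm^L)$ maximizations in three real variables. For fixed $\rho$, this count is $T^{O(\log\log T)}$, and it is polynomial in $T$ if $K$ is also fixed. State mode requires an oracle for optimistic continuous-state planning, so Theorem 2 is a statistical guarantee only.

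## 7 Lower Bounds

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Fix $T\ge K\ge2$, a window length $w\le T$, and any learner, possibly randomized.

(a) For each of $\mathrm{Reg}^w$, $\mathrm{Reg}^w_{\rm real}$ and $\mathrm{Reg}^w_{\rm state}$, some instance satisfying Assumption 1 has regret at least $c(K+\sqrt T)$.

(b) If $w\ge2$, some such instance has $\mathrm{Reg}^w_{\rm state}(T)\ge c\sqrt{KT}$.

Both statements hold even if the learner is told that $\sigma_z=1$.

For fixed $\rho$ and $w\ge2$, the minimax rates against the two classes are thus $\tilde\Theta(K+\sqrt T)$ and $\tilde\Theta(\sqrt{KT})$. They differ because a state-dependent competitor can earn more than an arm's base reward by pulling it again after a favorable shock. Base rewards do not reveal which arms retain such shocks, so the learner has to search all of them.

## 8 Conclusions

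We have determined the minimax regret of rebounding bandits in $K$ and $T$, up to logarithmic factors, against time-dependent competitors for all $w$ and against state-dependent competitors for $w\ge2$. The exact logarithms, the optimal dependence on $H$, and an efficient state mode remain open. The additive dependence on $K$ uses the model's feature that a first pull reveals the base reward. With additional observation noise, the case $\lambda_k=0$ is a classical bandit and its $\sqrt{KT}$ lower bound applies.

## Appendix A: Proofs of Section 4

### A.1 Proof of Lemma 1

Let $a^*$ attain $\mathrm{Opt}(I\mid a)$. Its reward on $S_1$ is at most $\mathrm{Opt}(S_1\mid a)$.

For $q\ge2$, consider the sequence that follows $a$ before $S_q$ and $a^*$ on $S_q$. It is feasible for $\mathrm{Opt}(S_q\mid a)$. Under any sequence, the pulls before $S_q$ contribute between $0$ and $H\rho^i$ to an arm's influence in round $\min S_q+i$. The rewards of this sequence and of $a^*$ on $S_q$ therefore differ by at most $\sum_{i\ge0}H\rho^i=H^2$. Sum over $q$. ∎

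### A.2 Proof of Lemma 2

We may assume $K>2L$. Start from a sequence that attains $\mathrm{Opt}(S\mid a)$ and scan $S$ from left to right. Replace each entry outside $\mathcal A$ by an arm of $\mathcal A$ that does not occur within distance $L-1$ in the current sequence. At most $2L-2$ arms are excluded, so such an arm exists.

Suppose two entries of the final sequence are equal and less than $L$ apart. Neither was replaced, since the last replacement among the two would have avoided the other entry. Hence every penalty term $\lambda_k\gamma_k^{t-i}$ with $t-i<L$ in the new sequence was already present in the old one. The terms with $t-i\ge L$ total at most $H\rho^L\le1/T$ per round. No replacement lowers a base reward. ∎

## Appendix B: Proof of Lemma 3

Fix a model and suppress it in the notation. Allow the age $\infty$, which an arm keeps until it is pulled, with $f(x,\infty)=0$ and $v(\infty)=\sigma/\sqrt{1-\gamma^2}$. Recursion (2) extends to such states. Since $1-\sqrt{1-a}\le a$ on $[0,1]$,

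$$0\le v(\infty)-v(n)\le\sqrt H\rho^n\qquad(n\ge0). \tag{6}$$

**A coupling bound.** Call $(X,X')$ *comparable* if $n_k'\in\{n_k,\infty\}$ for every $k$. Using the parameters of arm $k$, let
$$d_k=|f(x_k,n_k)-f(x_k',n_k')|+|v(n_k)-v(n_k')|.$$
We claim that comparable pairs satisfy

$$|V_j(X)-V_j(X')|\le H\sum_kd_k. \tag{7}$$

This is clear for $j=0$. For the induction step, pull arm $k$ in both states, using the same $G$. The expected rewards differ by at most $d_k$, and the new states are comparable. The new value of $d_k$ is $\gamma_k|Y_k-Y'_k|$, whose mean is at most $\rho d_k$.

For $i\ne k$, the quantity $d_i$ does not increase:

- If $n_i'=n_i$, it is multiplied by $\gamma_i$.
- If $n_i'=\infty$ and $1\le n_i<\infty$, it equals $|f(x_i,n_i)|+v(\infty)-v(n_i)$, which is nonincreasing in $n_i$.
- If $n_i'=\infty$ and $n_i=0$, it is unchanged.

The two expectations in (2) thus differ by at most $d_k+H\rho d_k+H\sum_{i\ne k}d_i$. As $1+H\rho=H$, maximizing over $k$ proves (7).

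**Part (a).** The states $\Psi(X,k,y)$ and $\Psi(X,k,y')$ are comparable, with $\sum_id_i\le\rho|y-y'|$. The Lipschitz constant is therefore at most $1+H\rho=H$.

**Part (b).** Let $F(X)=\sum_k|f(x_k,n_k)|$. In one round, the term of each arm that is not pulled is multiplied by at most $\rho$. The term of the pulled arm becomes $\gamma_k|Y_k+\lambda_k|$. So the next value of $F$ has mean at most $\rho F(X)+2\sqrt H$.

It follows that, after any fixed number of rounds from $X$ under any policy, the mean of $F$ is at most $F(X)+2H^{3/2}$. In particular,

$$|V_j(X)|\le j\big(1+F(X)+2H^{3/2}\big). \tag{8}$$

Let $X^\infty$ be the state with all ages infinite, and put $A_j=V_j(X^\infty)$. Both $X^\infty$ and the initial state have $F=0$. Let $X$ be reached from either of them in a fixed number of rounds. Its positive finite ages are distinct, so (6) and (7) give

$$\mathbb E|V_j(X)-A_j|\le H\,\mathbb E\big[F(X)+H^{3/2}+\sqrt H\,\nu(X)\big]\le3H^{5/2}+H^{3/2}\,\mathbb E\nu(X). \tag{9}$$

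Run the optimal $(i+j)$-round policy from $X^\infty$. It earns at most $A_i$ in expectation over the first $i$ rounds, and it reaches a state with $\nu=0$. By (9),
$$A_{i+j}\le A_i+A_j+3H^{5/2}.$$

Now use (9) to pass from $V_{|I|}(X_{\tau_1})$ to $A_{|I|}$. Apply the last inequality $p-1$ times, and use (9) again to pass from each $A_{|S_q|}$ to $V_{|S_q|}(X_{\tau_q})$. Since $\nu(X_{\tau_q})=0$ for $q\ge2$, the total error is at most $6pH^{5/2}+2H^{3/2}\mathbb E\nu(X_{\tau_1})$. Finally, $p\le2(p-1)$. ∎

## Appendix C: Proof of Proposition 1

We use the following result [10, Theorem 1]. Let $\psi_s\in\mathbb R^d$ be predictable. Let $\eta_s$ be adapted, conditionally centered, and conditionally sub-Gaussian with variance proxy $H$. Put $M_t=I_d+\sum_{s\le t}\psi_s\psi_s^\top$. With probability at least $1-\delta$, for all $t$,

$$\Big\|\sum_{s\le t}\psi_s\eta_s\Big\|_{M_t^{-1}}^2\le2H\log\frac{\sqrt{\det M_t}}{\delta}. \tag{10}$$

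**Step 1: the good event.** First pulls occur at fixed times, so each $\xi_{k,t}$ is a centered Gaussian with variance at most $H$. Let $Z=\max_{k,t}|\xi_{k,t}|$. The Gaussian tail bound and a union bound give

$$\mathbb EZ^2\lesssim H\ell,\qquad\mathbb P(Z>4\sqrt{H\ell})\le2KTe^{-8\ell}\le e^{-6\ell}. \tag{11}$$

We always have $|x_{k,t}|\le H-1+Z$ and $W_t\le|x_t|+1+\sqrt H\le2H+Z$.

Let $R=H+4\sqrt{H\ell}$. Then $T(R+1)\le3e^\ell\sqrt\ell\le e^{3\ell}$. When $Z\le4\sqrt{H\ell}$, we have $|x_t|\le R$, and every cell satisfies at all times

$$\det M\le(\operatorname{tr}M/2)^2\le e^{12\ell}. \tag{12}$$

By (1), $e_s(\theta_{\pi_s})$ is conditionally distributed as $v_{\theta_{\pi_s}}(n_s)G$. Both it and $|e_s(\theta_{\pi_s})|-\kappa v_{\theta_{\pi_s}}(n_s)$ are centered $\sqrt H$-Lipschitz functions of $G$. They are therefore conditionally sub-Gaussian with variance proxy $H$.

Apply (10) twice in each cell, with $\delta=e^{-6\ell}$. Use the regressors $\phi_s$ and $1$, each multiplied by the indicator of the cell. There are $2KL\le e^{3\ell}$ applications. Let $\mathcal E$ be the event that all of them succeed and $Z\le4\sqrt{H\ell}$. Then
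$$\mathbb P(\mathcal E^c)\le e^{-3\ell}+e^{-6\ell}\le(2HT)^{-2}.$$
On $\mathcal E$, the right side of (10) is at most $24H\ell\le\beta^2$, so $\theta_k$ always satisfies (5).

**Step 2: the error in one round.** Work on $\mathcal E$. Fix $t>K$ and let $k=\pi_t$. Let $\mathcal D,N,M$ describe the cell of $t$ at the start of its batch. We show that

$$W_t\le11\beta\|\phi_t\|_{M^{-1}}+4/T. \tag{13}$$

Fix $\vartheta\in\mathcal C_k$, and suppose first that $n_t<L$. At this age, $f_\vartheta-f_{\theta_k}=\phi^\top\Delta$ for a vector $\Delta$ with $\|\Delta\|_2\le\sqrt2$. The first test in (5), applied to $\vartheta$ and $\theta_k$, gives $\|(M-I_2)\Delta\|_{M^{-1}}\le2\beta$. Hence $\|\Delta\|_M\le2\beta+\sqrt2\le3\beta$, and

$$|\phi_t^\top\Delta|\le3\beta\|\phi_t\|_{M^{-1}},\qquad\sum_{s\in\mathcal D}|e_s(\vartheta)-e_s(\theta_k)|\le3\beta\sqrt N.$$

With $D=|v_\vartheta(n_t)-v_{\theta_k}(n_t)|$, the second test now gives

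$$\kappa ND\le5\beta\sqrt{N+1}. \tag{14}$$

Suppose instead that $n_t\ge L$. At round $t$ and at every round of $\mathcal D$, both models have $|f|\le\rho^L(R+1)\le1/T$. By (6), both have $v$ within $1/T$ of its limit. Take $D=|v_\vartheta(\infty)-v_{\theta_k}(\infty)|$. The second test gives $\kappa ND\le2\beta\sqrt{N+1}+4N/T$, so (14) holds again. In this case the total error of $\vartheta$ at round $t$ is at most $D+4/T$.

In both cases $D\le\sqrt H\le\beta$. Together with (14), this yields $D\le8\beta/\sqrt{N+1}$. By Cauchy–Schwarz,
$$1=\phi_t^\top(0,1)^\top\le\|\phi_t\|_{M^{-1}}\sqrt{N+1}.$$
Thus $D\le8\beta\|\phi_t\|_{M^{-1}}$, which proves (13).

**Step 3: summation.** If $T<m\ell^2$, then $T\le\ell\sqrt{mT}$, and the proposition follows from $W_t\le2H+Z$ and (11). Assume otherwise, so that $h\le2\sqrt{T/m}/\ell$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most
$$T\,\big(\mathbb E(2H+Z)^2\big)^{1/2}/(2HT)\lesssim\sqrt\ell.$$

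Work on $\mathcal E$. At most $mL$ cells are used. For a cell and a batch, let $M$ and $M'$ be the cell's matrices before and after the batch. Call the pair *bad* if $\det M'>2\det M$. By (12), each cell is in at most $18\ell$ bad pairs. Since $W_t\le2R$, the rounds of bad pairs contribute at most
$$18\ell\cdot mL\cdot h\cdot2R\lesssim H^2\ell^{3/2}\sqrt{mT}.$$

For any other pair, the eigenvalues $r_1,r_2$ of $M^{-1/2}M'M^{-1/2}$ lie in $[1,2]$. Summing over the rounds of the pair,

$$\sum_t\|\phi_t\|^2_{M^{-1}}=(r_1-1)+(r_2-1)\le2\log\frac{\det M'}{\det M}.$$

Within each cell these bounds sum to at most $24\ell$, by (12). By (13) and Cauchy–Schwarz, the remaining rounds contribute at most
$$11\beta\sqrt{24\ell\,mL\,T}+4\lesssim H\ell^{3/2}\sqrt{mT}.\qquad∎$$

## Appendix D: Proofs of Section 6.3

Splitting all windows into segments takes at most $J$ cuts.

### D.1 Proof of Theorem 1

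**Reduction to prediction errors.** By Lemma 1, the cuts cost at most $JH^2$. In the initial phase the learner's rewards are nonnegative and the competitor's are at most $1$, so this phase costs at most $K$.

On $\mathcal E$ we have $U_t\ge\bar\mu_t$ for all sequences. Lemma 2 and the selection rule then give, for every later segment,
$$\mathrm{Opt}(S\mid\pi)\le|S|/T+\sum_{t\in S}U_t(\pi).$$
Since $\bar\mu_t\in[1-H,1]$, the event $\mathcal E^c$ costs at most $HT\,\mathbb P(\mathcal E^c)\le1$. Therefore

$$\mathrm{Reg}^w(T)\le K+2+JH^2+\mathbb E\sum_{t>K}|U_t(\pi)-\bar\mu_t(\pi)|. \tag{15}$$

**From observed to noise-free states.** Proposition 1 controls errors at the observed influences, whereas (15) involves the noise-free ones. We connect them by convexity.

Fix a batch starting at $\tau$, and let $\mathcal G$ be generated by all $z_{k,i}$ with $i<\tau$. Time mode uses no feedback within a batch. The confidence sets and all actions of the batch are therefore $\mathcal G$-measurable. Also,

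$$\mathbb E[\xi_{k,s}\mid\mathcal G]=\gamma_k^{s-\tau}\xi_{k,\tau}\qquad(s\ge\tau). \tag{16}$$

Fix $t$ in the batch, $k=\pi_t$ and $\vartheta\in\mathcal C_k$. Let $s_1<\dots<s_p=t$ be the pulls of $k$ in $[\tau,t]$, and put $\varepsilon_i=|\bar y^\vartheta_{k,s_i}-\bar y_{k,s_i}|$. Then $\varepsilon_1\le H\rho^{s_1-\tau}$.

For $i\ge2$, let $n=s_i-s_{i-1}$. We have $\bar y^\vartheta_{k,s_i}=f_\vartheta(\bar y^\vartheta_{k,s_{i-1}},n)$, and likewise for $\theta_k$. Hence
$$\varepsilon_i\le\rho^n\varepsilon_{i-1}+W(k,\bar y_{k,s_{i-1}},n).$$

The function $W(k,\cdot,n)$ is convex and $\rho^n$-Lipschitz. By (16), the conditional mean of $x_{s_i}=y_{k,s_{i-1}}$ is within $\rho^{s_{i-1}-\tau}Z$ of $\bar y_{k,s_{i-1}}$. Jensen's inequality gives
$$W(k,\bar y_{k,s_{i-1}},n)\le\mathbb E[W_{s_i}\mid\mathcal G]+\rho^{s_i-\tau}Z.$$

Unrolling the recursion and maximizing over $\vartheta$, we obtain

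$$|U_t(\pi)-\bar\mu_t(\pi)|\le\rho^{t-\tau}\big(H+(t-\tau)Z\big)+\sum_{s=\tau}^t\rho^{t-s}\,\mathbb E[W_s\mid\mathcal G].$$

Sum over $t$ and over batches. The last term of (15) is at most
$$JH^2(1+\mathbb EZ)+H\,\mathbb E\sum_{t>K}W_t\lesssim H^3\ell^{3/2}\sqrt{mT},$$
by (4), (11) and Proposition 1. As $m\le8\min\{K,H\ell\}$, this proves the bound on $\mathrm{Reg}^w$.

**Received rewards.** In the initial phase, $\mu_t=\bar\mu_t(\pi)$. In a batch, (16) gives $|\mathbb E[\mu_t-\bar\mu_t(\pi)\mid\mathcal G]|\le\rho^{t-\tau}Z$. The two regrets thus differ by at most $JH\,\mathbb EZ\lesssim H^{3/2}\ell^{3/2}\sqrt{mT}$. ∎

### D.2 Proof of Theorem 2

Every cut occurs after round $K$, and at most one window containing a cut starts in the initial phase. Lemma 3(b) gives

$$\mathrm{Reg}^w_{\rm state}(T)\le12H^{5/2}J+2H^{3/2}K+\sum_S\mathbb E\Big[V_{|S|}(X_{\min S})-\sum_{t\in S}\mu_t\Big].$$

In the initial phase the learner's rewards are nonnegative. By (8) and $\mathbb EF(X_t)\le2H^{3/2}$, its segments contribute at most $5H^{3/2}K$.

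Consider a later segment $S$, and let $\tilde V$ be the value function of its chosen model. For $t\in S$, let $i=\max S-t+1$ and
$$g(y)=b_{\pi_t}-y+\tilde V_{i-1}(\Psi(X_t,\pi_t,y)).$$
Let $(\tilde f,\tilde v)$ and $(f,v)$ be the mean and standard deviation of the pulled arm's influence under the chosen and true models. By (1), (2) and the selection rule,

$$\tilde V_i(X_t)=\mathbb E_G\,g(\tilde f+\tilde vG),\qquad\mathbb E[\mu_t+\tilde V_{i-1}(X_{t+1})\mid\mathcal F_t]=\mathbb E_G\,g(f+vG).$$

By Lemma 3(a), these differ by at most $HW_t$. Telescoping over $S$ yields

$$\mathbb E\Big[\tilde V_{|S|}(X_{\min S})-\sum_{t\in S}\mu_t\Big]\le H\,\mathbb E\sum_{t\in S}W_t.$$

It remains to compare $V$ with $\tilde V$. On $\mathcal E$ the true model is a candidate, so $V_{|S|}(X_{\min S})\le\tilde V_{|S|}(X_{\min S})$.

For $\mathcal E^c$, note that the ages are distinct, so $F(X_t)\le H(H+Z)$ in every model. By (8), both values are at most $4|S|H(H+Z)$ in absolute value. By Cauchy–Schwarz and (11), the total contribution of $\mathcal E^c$ is $\lesssim H\sqrt\ell$. Altogether,

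$$\mathrm{Reg}^w_{\rm state}(T)\lesssim H^{5/2}J+H^{3/2}K+H\sqrt\ell+H\,\mathbb E\sum_{t>K}W_t.$$

Apply (4) and Proposition 1 with $m=K$, and use $K\le\sqrt{KT}$. ∎

## Appendix E: Proof of Theorem 3

Throughout, $\sigma_z=1$, and $N_j$ is the number of pulls of arm $j$. Let $\tau_j$ be the round of its first pull, or $T+1$ if there is none. The law of $\tau_j$ does not depend on the parameters of arm $j$.

**Lemma 4.** Consider two instances with $\lambda_j=1$ that differ only in $\gamma_j$. Let $P$ be the law of the interaction when $\gamma_j=0$, and $Q$ its law when $\gamma_j=\gamma\le1/2$. Then
$$|\mathbb E_QN_j-\mathbb E_PN_j|\le T\gamma\sqrt{\mathbb E_PN_j}.$$

*Proof.* The conditional laws differ only at pulls of $j$ after the first. There the influence has law $\mathcal N(0,1)$ under $P$ and $\mathcal N(\gamma^n(x+1),v^2)$ under $Q$, with $1\le v^2\le1/(1-\gamma^2)$. The divergence of the first from the second is at most
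$$\tfrac12\log v^2+\tfrac12\gamma^2(x+1)^2\le\gamma^2+\tfrac12\gamma^2(x+1)^2.$$
Each observed influence $y$ of arm $j$ serves as $x$ for at most one later pull. Under $P$, the conditional mean of $(y+1)^2$ is at most $2$. The chain rule gives $\mathrm{KL}(P\|Q)\le2\gamma^2\mathbb E_PN_j$. Conclude by Pinsker's inequality and $0\le N_j\le T$. ∎

### E.1 Part (a)

It suffices to prove the bounds $\Omega(K)$ and $\Omega(\sqrt T)$ separately.

**The term $K$.** Set all $\lambda_k=0$. In instance $j$, let $b_j=1$ and let the other base rewards be zero. Each of the three regrets is at least $\mathbb E(\tau_j-1)$, which may be computed in the instance where all base rewards vanish. First pulls occupy distinct rounds and $T\ge K$, so $\sum_j(\tau_j-1)\ge K(K-1)/2$. Some $j$ therefore gives regret at least $(K-1)/2$.

**The term $\sqrt T$.** Let $\gamma=1/(200\sqrt T)$. Give arm 1 the parameters $b_1=\gamma/4$ and $\lambda_1=1$, and give the other arms $b_k=\lambda_k=0$. Take $\gamma_1=0$ under $P$ and $\gamma_1=\gamma$ under $Q$. Put $B=T-N_1$.

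Under $P$, all three regrets equal $(\gamma/4)\mathbb E_PB$. We are done if $\mathbb E_PB\ge T/200$. Otherwise Lemma 4 gives $\mathbb E_QB\le T/100$, and we work under $Q$.

Each competitor can earn zero by pulling arm 2. The learner pulls arm 1 immediately after arm 1 at least $T-1-2B\ge T/2-2B$ times. Hence

$$\mathbb E\sum_t\bar\mu_t(\pi)\le\gamma T\big(\tfrac14-\tfrac12+\tfrac2{100}\big)=-0.23\,\gamma T.$$

For the received rewards, use $\xi_{1,t}=\gamma\xi_{1,t-1}+\mathbf 1\{t>\tau_1\}z_{1,t-1}$. The variable $z_{1,t-1}$ is independent of $(\pi_1,\dots,\pi_t,\xi_{1,t-1})$. Thus $\mathbb E\xi_{1,t}=0$ and $\mathbb E\xi_{1,t}^2\le4/3$, and

$$\begin{aligned}\mathbb E\sum_t(\mu_t-\bar\mu_t(\pi))&=\mathbb E\sum_t\mathbf 1\{\pi_t\ne1\}\xi_{1,t}=\gamma\,\mathbb E\sum_t\mathbf 1\{\pi_t\ne1\}\xi_{1,t-1}\\&\le\gamma\sqrt{\tfrac43T\,\mathbb EB}\le0.12\,\gamma T.\end{aligned}$$

All three regrets under $Q$ are therefore at least $\gamma T/10=\sqrt T/2000$. ∎

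### E.2 Part (b)

Let $\alpha=1/20000$. For $K<1/\alpha$ the claim follows from part (a), so assume $K\ge1/\alpha$. Let $P_0$ be the instance with $b_k=0$, $\lambda_k=1$ and $\gamma_k=0$ for all $k$.

**Choosing the instance.** Suppose $\mathbb E_0(\tau_j-1)\ge T/16$ for some $j$. Changing $b_j$ to $1$ then gives regret at least $T/16\ge\sqrt{KT}/16$. We may therefore assume

$$\mathbb E_0(\tau_j-1)<T/16\quad\text{for all }j. \tag{17}$$

Let $P_j$ differ from $P_0$ only in that $\gamma_j=\gamma:=\alpha\sqrt{K/T}$. Choose $j$ with $\mathbb E_0N_j\le T/K$. Lemma 4 gives
$$\mathbb E_jN_j\le T/K+\alpha T\le2\alpha T.$$
From now on we work under $P_j$.

**The learner's reward.** Put $f_t=f_{\theta_j}(x_{j,t},n_{j,t})$. Arm $j$ has conditional mean reward $-f_t$, and every other arm has conditional mean reward zero. Under any policy, $f_1=0$ and
$$\mathbb E[\,|f_{t+1}|\mid\mathcal F_t]\le\gamma\big(|f_t|+3\cdot\mathbf 1\{\pi_t=j\}\big),$$
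because $v_{\theta_j}\le2$. Consequently, under any policy,

$$\mathbb E|f_t|\le6\gamma,\qquad\sum_{t\le T}\mathbb E|f_t|\le6\gamma\,\mathbb EN_j. \tag{18}$$

The learner thus earns at most $12\alpha\gamma T$ in expectation.

**The competitor's reward.** In each full window, the competitor repeats the following cycle, starting a new one whenever at least two rounds remain:

1. Pull $j$ and observe its influence $Y$.
2. Pull $j$ again if $Y<-1$. Otherwise pull another arm.
3. If a round remains, pull an arm other than $j$.

In all other rounds it avoids $j$. A full window has $\lfloor(w+1)/3\rfloor\ge w/4$ cycles, since $w\ge2$. Full windows cover at least $T/2$ rounds, so there are at least $T/8$ cycles.

A cycle that makes the first ever pull of $j$ has $Y=0$ and expected reward zero. At most one such cycle occurs in a window, and only if that window starts no later than $\tau_j$. There are at most $1+(\tau_j-1)/2$ such windows. By (17), their expected number is at most $1+T/32\le T/16$. At least $T/16$ cycles remain in expectation.

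In each remaining cycle, $Y$ is conditionally distributed as $f+vG$, where $v\ge1$ and $f$ is the conditional mean influence at the start of the cycle. A second pull has conditional mean reward $-\gamma(Y+1)$. The cycle's conditional expected reward is therefore

$$-f+\gamma\,\mathbb E(-Y-1)_+\ \ge\ \gamma\,\mathbb E(G-1)_+-2|f|\ \ge\ \gamma/13-2|f|.$$

For the first cycle of a window, $f$ is the learner's $f_t$ at the start of that window. By (18), the terms $2|f|$ of these cycles total at most $24\alpha\gamma T$ in expectation.

Any later cycle follows a round in which $j$ was not pulled. Apply (18) to the policy that follows the learner up to the window and the competitor within it. The idle round multiplies $|f|$ by $\gamma$, so $\mathbb E|f|\le6\gamma^2$. The terms $2|f|$ of later cycles thus total at most $12\gamma^2T\le12\alpha\gamma T$ in expectation.

The value $V$ dominates this competitor in every window. Subtracting the learner's reward gives

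$$\mathrm{Reg}^w_{\rm state}(T)\ge\gamma T\Big(\frac1{208}-48\alpha\Big)\ge\frac{\gamma T}{500}=\frac{\alpha}{500}\sqrt{KT}.\qquad∎$$
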